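# The Exact Sample Size for Intrinsic Dimensionality Estimation of HDLSS Data with Low-Dimensional Scores

Claude

*Autonomous unpublished manuscript*

**Abstract** High dimension, low sample size (HDLSS) data are costly to collect, so one wants to know how few observations determine their intrinsic dimension (ID). We take ID to be the number of covariance eigenvalues above $d^\gamma$, where $1/2<\gamma<1$, and let the dimension $d$ diverge with the sample size fixed. The cross-data estimator of Yata and Aoshima recovers every ID up to $K$ from $2K$ observations. We show that no estimator can do so from $2K-1$. More generally, suppose that the leading scores have a law that is free of $d$, charges no proper subspace, and has directions of dimension at least $p$. We prove that, for $K\ge 38(p-1)$, exactly $2(K-p+1)$ observations are necessary and sufficient for consistency. The lower bound, which holds for all $K\geq p$, comes from populations whose signal Gram matrices are built from Loewner matrices.

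**Key Words:** Cross data matrix; HDLSS; Ledermann bound; Loewner matrix; Lower bound; Manifold dimension.

## 1. INTRODUCTION

Dimension reduction requires a choice of dimension, and two different numbers compete for that role. Eigenvalue methods, which go back to Fukunaga and Olsen (1971), count the large principal components. Geometric methods, such as those of Grassberger and Procaccia (1983) and Levina and Bickel (2005), measure the dimension of the set on which the data lie. The two numbers can be far apart. Data along a single curve may have many large components, as in the horseshoes studied by Diaconis et al. (2008). We show that the sample size needed to estimate the first number depends on the second.

We use the $d$-asymptotics of Hall et al. (2005) and Ahn et al. (2007), in which the dimension diverges and the sample size $N$ is fixed. Yata and Aoshima (2010) estimated ID in this regime without assuming normality or independent components. They split the sample into halves $X_1,X_2$ and counted the large singular values of $X_1^TX_2$. To tell ID $k$ from a larger ID, this takes $k+1$ observations in each half, or $k+2$ if the mean is unknown. Nakayama (2026) gave finite-sample bounds for the method and listed minimax lower bounds at fixed sample size among the open problems. Cai et al. (2015) gave lower bounds for Gaussian rank detection, and Gurdogan and Shkolnik (2026) for eigenvector alignment at fixed sample size.

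Splitting discards about half of the inner products, and factor analysis suggests that this is wasteful. Off-diagonal minors were used there by Albert (1944) and Anderson and Rubin (1956). However, by the parameter count of Ledermann (1937), made rigorous by Shapiro (1982), rank $k$ already constrains the off-diagonal part of an $N\times N$ matrix when $(N-k)^2>N+k$. Fortin et al. (2023) test the number of factors at fixed $N$ under this inequality and a local identification condition. One might therefore expect about $k+\sqrt{2k}$ observations to suffice. We show that this is false in the model of Yata and Aoshima, where splitting wastes no observation at all.

Let $X=[x_1,\dots,x_N]$ have i.i.d. columns $x_j=V\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)^{1/2}z_j$, where $V$ is an unknown orthogonal matrix. The score vector $z_j=(z_{1j},\dots,z_{dj})^T$ has mean zero, identity covariance, and coordinates with uniformly bounded fourth moments. Following Yata and Aoshima, we assume that $\lambda_1\ge\dots\ge\lambda_d$ and
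$$\lambda_l=a_ld^{\alpha_l}\quad(l\le m),\qquad \lambda_l=c_l\quad(l>m),\tag{1}$$
with unknown constants $m$, $a_l>0$, $\alpha_l>0$ and $c_l\ge0$. For a given $\gamma$ different from every $\alpha_l$, the ID is $k=\#\{l:\alpha_l>\gamma\}$.

Section 2 gives the lower bound and an estimator that attains it. Section 3 illustrates the results. All proofs are in the appendix.

## 2. SAMPLE SIZE FOR ESTIMATION OF ID

Let $y_j\in\mathbb R^k$ consist of the first $k$ scores of $x_j$, and fix an integer $p\ge1$. When $k\ge1$ we assume the following.

**(B1)** The law of $y_j$ does not depend on $d$ and gives probability zero to every proper linear subspace.

**(B2)** The law of $y_j/\|y_j\|$ gives probability zero to every semialgebraic set of dimension less than $\min(p,k-1)$.

Condition (B1) yields the nondegeneracy conditions (A1')–(A2') of Yata and Aoshima, with their lower bounds read as depending on the sample. Condition (B2) holds if the direction has a density on a $p$-dimensional manifold, or more generally charges no set of Hausdorff dimension at most $p-1$. For $p=1$ it follows from (B1).

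For $K\geq1$, let $\mathcal P(K,p)$ be the class of populations, indexed by $d$, that satisfy (1), (B1), (B2) and $k\le K$. Let $N^*(K,p)$ be the least $N$ for which some estimator satisfies $P(\hat k=k)\to1$ as $d\to\infty$ for every member of the class.

We first construct the least favorable populations. For $m\ge p$, let $\theta=(\theta_p,\dots,\theta_m)$ with $\theta_l=(\omega_l,\zeta_l)\in[1,2]\times[2l,2l+1]$, and put
$$F_\theta(t)=t+\sum_{l=p}^m\frac{\omega_l}{\zeta_l-t}.$$
Draw independently $t_j$ uniform on $\{t:0\le F_\theta(t)\le1\}$, $\tau_j$ uniform on $[1/2,3/2]$, standard normal variables $g_{lj}$, and $z_{lj}$ uniform on $[-\sqrt3,\sqrt3]$ for $l<p$. Set
$$z_{lj}=\frac{\sqrt{\omega_l}}{\zeta_l-t_j}\quad(p\le l\le m),\qquad z_{lj}=\sqrt{\tau_j}\,g_{lj}\quad(l>m).\tag{2}$$
Lemma 1 shows that these scores satisfy all our assumptions. For every choice of eigenvalues,
$$\sum_{l=p}^m\lambda_lz_{li}z_{lj}=\frac{\psi(t_i)-\psi(t_j)}{t_i-t_j},\qquad\text{where }\ \psi(t)=\sum_{l=p}^m\frac{\lambda_l\omega_l}{\zeta_l-t}.\tag{3}$$
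With $\psi'(t_j)$ on the diagonal, this is the matrix of Löwner (1934). Its link with rational interpolation is classical; see Antoulas and Anderson (1986). Its off-diagonal entries see only the values $\psi(t_j)$, so the contribution of weak poles can be imitated by moving the strong ones.

Let $Q_\lambda$ be the law of $X$ under (2) with eigenvalues $\lambda=(\lambda_l)$, when $\theta$ is uniform on its range and $V$ is Haar distributed.

**Theorem 2.1.** *Let $p-1\le k<m$. Let $\lambda$ and $\lambda'$ have the form (1), with this $m$ and with $c_l=1$. Assume that $\lambda_l=\lambda'_l$ for $l\le k$, and that*
$$\lambda_*:=\max(\lambda_{k+1},\lambda'_{k+1})=o(\min(\lambda_k,d)),$$
*where $\lambda_0=d$. If $N\le 2(k-p+1)+1$, then the total variation distance between $Q_\lambda$ and $Q_{\lambda'}$ tends to zero as $d\to\infty$.*

**Remark 1.** Take $p=1$ and $1/2<\gamma<1$. For any $k$ leading eigenvalues above the threshold, $2k+1$ observations cannot distinguish ID $k$ from any given larger ID asymptotically better than a coin toss. This is so even when both spectra are known. With one more observation, the estimator of Yata and Aoshima makes the distinction with probability tending to one.

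For $p\ge2$ we use all the inner products. Write $\sigma_i$ for the $i$th largest singular value, and define
$$\Delta_i(G)=\inf_{D\text{ diagonal}}\sigma_i(G-D),\qquad \tilde k=\#\{i:\Delta_i(X^TX)\ge d^\gamma\}.\tag{4}$$
This is a thresholded form of the minimum rank in Frisch's problem, reviewed by Ning et al. (2015). It requires knowledge of neither $K$ nor $p$.

**Theorem 2.2.** *Let $\gamma>1/2$, $K\ge38(p-1)$ and $N\ge2(K-p+1)$. Then $P(\tilde k=k)\to1$ as $d\to\infty$ for every member of $\mathcal P(K,p)$.*

**Corollary 2.1.** *Let $1/2<\gamma<1$. Then $N^*(K,p)\ge2(K-p+1)$ for all $K\ge p$, and*
$$N^*(K,p)=2(K-p+1)\qquad\text{if } K\ge38(p-1).$$
*In particular, $N^*(K,1)=2K$ for every $K\ge1$.*

**Remark 2.** In this range, each additional dimension of the scores saves exactly two observations. The exponents $\alpha_l$ may all differ, and the remaining scores may depend on $y_j$.

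**Remark 3.** The constant 38 is not optimized, and we do not determine $N^*(K,p)$ for $K<38(p-1)$. Ledermann's count suggests that the formula fails once $p$ exceeds about $K/2$. Theorem 2.2 gives no rate of convergence, and the minimization in (4) is not convex in general.

**Corollary 2.2.** *Suppose that an unknown mean vector is added to every observation. With a suitable normal prior on this vector, Theorem 2.1 holds for $N\le2(k-p+1)+3$. If $1/2<\gamma<1$, $p=1$, and (B1) is required for affine subspaces, then the least sample size that allows consistent estimation of every ID up to $K$ is $2K+2$.*

## 3. EXAMPLE

Ledermann's inequality holds for $k=2$ and $N=5$, so five observations might be expected to tell rank two from a higher rank. Consider
$$\psi_2(t)=\frac{18t}{10-t^2},\qquad \psi_4(t)=\frac{4t}{7-t^2}+\frac{20t}{16-t^2}.$$
These have two and four poles, with positive weights. Both take the values $-6,-2,0,2,6$ at $t=-2,-1,0,1,2$. Hence both give, through (3), the matrix
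$$\begin{pmatrix}*&4&3&8/3&3\\4&*&2&2&8/3\\3&2&*&2&3\\8/3&2&2&*&4\\3&8/3&3&4&*\end{pmatrix}.$$
The diagonal $(7,22/9,9/5,22/9,7)$ makes it a Gram matrix of rank two. The diagonal $(23/3,12/5,51/28,12/5,23/3)$ makes it one of rank four. In (2), the random noise levels $\tau_j$ hide the diagonal.

Yata and Aoshima simulated the exponents $1,0.9,0.8,0.7,0.5,0.4,0.3,0.2$ with $\gamma=0.6$, so that $k=4$. Replacing the last four exponents by $0.65$ gives $k=8$. Under (2) with $p=1$, these two spectra are asymptotically indistinguishable from nine observations, or from eleven if the mean is unknown.

Finally, for $K=40$, Ledermann's count suggests 49 observations. The true numbers are $N^*(40,1)=80$ and $N^*(40,2)=78$.

## APPENDIX

We write TV for total variation and use the following fact twice.

**(F)** If maps converge to the identity in $C^1$, locally uniformly on an open set that carries an absolutely continuous law, then they change that law by $o(1)$ in TV.

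To see this, approximate the density by a step function on cubes and change variables on each cube.

**Lemma 1.** *The scores (2) have mean zero, identity covariance and uniformly bounded fourth moments. For $1\le k\le m$, the first $k$ of them satisfy (B1), also for affine subspaces, and (B2).*

*Proof.* Let $\xi(t)$ be the vector with entries $1$ and $\sqrt{\omega_l}/(\zeta_l-t)$, $p\le l\le m$. Writing $F=F_\theta$, we have
$$\xi(t)^T\xi(t')=\frac{F(t)-F(t')}{t-t'},\qquad\|\xi(t)\|^2=F'(t).$$
The function $F$ increases from $-\infty$ to $\infty$ on each of the $m-p+2$ intervals cut out by its poles. Hence, for each $a$, the vectors $\xi(t)$ with $F(t)=a$ form an orthogonal basis, and $\sum_{F(t)=a}\xi(t)\xi(t)^T/F'(t)=I$. These are the bases of Clark (1972). Integration over $a\in[0,1]$ gives
$$\int_{\{0\le F\le1\}}\xi(t)\xi(t)^T\,dt=I.$$
So this set has length one, and the means and covariances are as stated. The set stays away from the poles, so the first $m$ scores are bounded. The claims about the remaining scores are immediate.

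The entries of $\xi$ are linearly independent rational functions, which gives (B1) for affine subspaces. If $k\le p$, then $y_j$ has a density. If $k>p$, the $p$ ratios $z_{lj}/z_{pj}$, with $l\le p+1$ and $l\ne p$, have a joint density. In both cases (B2) follows. □

**Lemma 2.** *Under (2), let $\Xi=(\sum_{l>m}z_{li}z_{lj})_{i,j\le N}$. For any nonrandom diagonal matrices $D=o(d)$, the laws of $\Xi+D$ and $\Xi$ differ by $o(1)$ in TV.*

*Proof.* Put $d'=d-m$. For fixed $N$, the matrix $d'^{-1/2}\{(\sum_{l>m}g_{li}g_{lj})_{i,j}-d'I\}$ converges in TV to a symmetric matrix $(\varepsilon_{ij})$ with independent centered normal entries, of variance two on the diagonal and one above it (Bubeck et al. 2016). Up to $o(1)$ in TV, the vector $(\Xi_{jj}/d',\,\Xi_{ij}/\sqrt{d'})$, where $i<j$ in the second group, is therefore
$$\big(\tau_j(1+\varepsilon_{jj}/\sqrt{d'}),\ \sqrt{\tau_i\tau_j}\,\varepsilon_{ij}\big).$$
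The vector $(\tau_j,\sqrt{\tau_i\tau_j}\,\varepsilon_{ij})$ has a density and is independent of the $\varepsilon_{jj}$. Condition on the latter and apply (F). With or without the shift $D/d'$, the law converges in TV to that of this vector. □

Let $L_\lambda(\theta)$ denote the $N\times N$ matrix (3).

**Lemma 3.** *Let $\lambda,\lambda'$ be as in Theorem 2.1, and let $N=2(k-p+1)+e$ with $e\in\{1,3\}$. Fix distinct $t_1,\dots,t_N$ and fix $\theta_l$ for $l>k$. Let $\vartheta=(\theta_p,\dots,\theta_k)$ range over a compact set on which no pole equals any $t_j$. There are maps $\Phi_d$, converging to the identity in $C^1$ near this set, such that, uniformly in $\vartheta$,*
$$L_\lambda(\vartheta)-L_{\lambda'}(\Phi_d(\vartheta))=D+\big(\beta_1+\beta_2(t_i+t_j)\big)_{i,j},\tag{5}$$
*with $D=O(\lambda_*)$ diagonal. If $e=1$, then $\beta_1=\beta_2=0$.*

*Proof.* Let $f(\omega,\zeta)=(\omega/(\zeta-t_j))_{j\le N}$, with Jacobian $f'$, and let $\epsilon_l=\lambda_k/\lambda_l\in[0,1]$ for $p\le l\le k$. We seek $v_l\in\mathbb R^2$ and a polynomial $\pi$ of degree less than $e$ such that
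$$\sum_{l=p}^k\Big(\int_0^1f'(\theta_l+u\epsilon_lv_l)\,du\Big)v_l+(\pi(t_j))_j=\rho,\qquad \rho=\sum_{l=k+1}^m\frac{\lambda_l-\lambda'_l}{\lambda_k}f(\theta_l).\tag{6}$$
This is a system of $N$ equations in $N$ unknowns. Its derivative at the origin evaluates, at the $t_j$, a combination of the functions $(\zeta_l-t)^{-1}$, the functions $\omega_l(\zeta_l-t)^{-2}$, and a polynomial of degree less than $e$. Over the denominator $\prod_{l=p}^k(\zeta_l-t)^2$, such a combination has a numerator of degree less than $N$. So the derivative is invertible.

Apply the implicit function theorem, with $(\vartheta,\epsilon)$ ranging over a compact set. For small $\rho$, it gives a solution that is smooth in $(\vartheta,\epsilon,\rho)$ and vanishes at $\rho=0$. This solution and its $\vartheta$-derivative are thus $O(\|\rho\|)=O(\lambda_*/\lambda_k)$.

Put $\Phi_d(\vartheta)=(\theta_l+\epsilon_lv_l)_l$. Let $\psi$ and $\tilde\psi$ be the functions in (3) for $(\lambda,\vartheta)$ and $(\lambda',\Phi_d(\vartheta))$. Multiplying (6) by $\lambda_k$ shows that $\psi-\tilde\psi-\lambda_k\pi$ vanishes at every $t_j$, so its Loewner matrix is diagonal. Its derivatives at the $t_j$ are $O(\lambda_*)$, because $\lambda_l\epsilon_lv_l=O(\lambda_*)$. The Loewner matrix of $\lambda_k\pi$ is the last term of (5). □

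*Proof of Theorem 2.1.* We may take $N=2(k-p+1)+1$. Since $V$ is Haar distributed, the conditional law of $X$ given $X^TX$ is the same in both models. The first $p-1$ scores add to $X^TX$ an independent term with the same law in both models. It therefore suffices to compare $L_\lambda(\theta)+\Xi$ with $L_{\lambda'}(\theta)+\Xi$.

Condition on $t_1,\dots,t_N$ and on $\theta_l$ for $l>k$. Their joint law depends on neither $d$ nor the eigenvalues. Then $\vartheta$ has a density, free of $d$, carried by a compact set as in Lemma 3, and $\Xi$ is independent of $\vartheta$. By Lemma 3 with $e=1$ and Lemma 2, the laws of $L_\lambda(\vartheta)+\Xi$ and $L_{\lambda'}(\Phi_d(\vartheta))+\Xi$ differ by $o(1)$ in TV. By (F), we may replace $\Phi_d(\vartheta)$ with $\vartheta$ at a further cost of $o(1)$. Dominated convergence removes the conditioning. □

For the upper bound we use standard facts on semialgebraic sets (van den Dries 1998). They decompose into finitely many $C^1$ cells, and choices can be made semialgebraically in all parameters. The functions in a semialgebraic family are $C^1$ near almost every point and have a uniformly bounded number of continuous monotone pieces on lines.

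**Lemma 4.** *Let $B_d$ be subsets of a fixed box, with Lebesgue measure bounded away from zero. Consider a fixed number of functions on $B_d$, taken from fixed semialgebraic families. Then there is a constant $M$ and, for each $d$, a point of $B_d$ near which all these functions are $C^1$ and at which each satisfies*
$$\|\nabla f\|\le M|f|^{1/2}(1+|f|).$$

*Proof.* Let $\phi(t)=\operatorname{sgn}(t)\arctan|t|^{1/2}$. On lines parallel to an axis, $\phi(f)$ has uniformly bounded variation. Hence the integral of $\|\nabla f\|/\{|f|^{1/2}(1+|f|)\}$ over $\{f\ne0\}$ is bounded in $d$. Also $\nabla f=0$ almost everywhere on $\{f=0\}$. Now apply Markov's inequality. □

In the next two lemmas, $q\geq 2$ is an integer and
$$s=2q-3,\qquad k\ge19s+3,\qquad N=2(k-q+1)=2k-1-s.$$
Further, $\eta_d\to0$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ is any sequence of matrices with $\lambda_1\ge\dots\ge\lambda_k\ge1$. We write $Y=[y_1,\dots,y_N]$ and $G=Y^T\Lambda Y$.

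**Lemma 5.** *For $i\le N$, let $y_i$ be a semialgebraic $C^1$ map from a closed box $\Omega_i$ to $\mathbb R^k$. Assume that its first $q+1$ partial derivatives are linearly independent, and call their span $T_i$. Assume also that, throughout $\Omega=\prod_i\Omega_i$:*

*(G1) for each $k'\le k$, any $k'$ of the $y_i$, truncated to their first $k'$ coordinates, are linearly independent;*

*(G2) $T_j\cap\mathrm{span}\{y_i:i\in S\}=\{0\}$ whenever $j\notin S$ and $|S|\le k-q-1$.*

*Then the Lebesgue measure of $B_d=\{\Delta_k(G)<\eta_d\}\subset\Omega$ tends to zero.*

*Proof.* Suppose that the measure stays bounded away from zero along a subsequence. Put $r=N-k+1=k-s$. On $B_d$, choose the following objects semialgebraically in the point and in $(\Lambda,\eta_d)$.

- Choose a diagonal $D=\mathrm{diag}(D_i)$ with $\sigma_k(G-D)<\eta_d$. Then $G-D$ has norm at most $\eta_d$ on a subspace of dimension $r$.
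- For each index set $S$ with $|S|\le2s$, choose an $N\times(r-|S|)$ matrix $U$ with orthonormal columns in that subspace and with zero rows in $S$. Put $W=\Lambda YU$ and $R=(G-D)U$, so that
$$Y^TW=DU+R,\qquad R=o(1).\tag{7}$$
- For each $S$ and $i$, choose a $k\times(q-1)$ matrix $E_i$, with orthonormal columns in $T_i$, that minimizes $\|E_i^TW\|$.

Apply Lemma 4 to the entries of all the matrices $D,U,R,E_i,E_i^TW$, and work at the resulting points. There, any of these matrices that is $O(1)$ or $o(1)$ has derivatives that are $O(1)$ or $o(1)$, respectively. We pass to subsequences freely, so that bounded quantities, subspaces, and ratios in $[0,\infty]$ converge. Relabel so that $|D_1|\le\dots\le|D_N|$.

*Step 1: the scale of $D$.* Put
$$\delta=\max(1,|D_r|),\qquad J=\{i:D_i/\delta\to0\},\qquad k'=\#\{l:\lambda_l/\delta\not\to0\}.$$
We claim that $|J|\le s$. Take $S=\emptyset$, and let $(u,w)$ belong to the limit of the $r$-dimensional spaces $\{(Ux,Wx/\delta):x\in\mathbb R^r\}$. Then $w_l=0$ for $l>k'$, and $y_i^Tw=0$ for $i\in J$ by (7). By (G1), $w$ lies in a space of dimension $(k'-|J|)_+$. If $w=0$, then $u$ is supported on $J$ by (7), and $(Yu)_l=0$ for $l\le k'$. Such $u$ lie in a space of dimension $(|J|-k')_+$. Thus $r\le\big||J|-k'\big|$.

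If $\delta$ is bounded, then $k'=k$ and $|J|-k'\le N-k<r$. If $\delta\to\infty$, then $|J|<r$. In both cases it follows that $r\le k'-|J|$, which proves the claim.

From now on fix
$$S=J\cup\{r+1,\dots,k\},\quad C=\{1,\dots,r\}\setminus J,\quad b=r-|S|,\quad\kappa=2s+|S|,$$
and use the matrices belonging to this $S$. We have $|S|\le2s$, $\kappa\le4s$, and
$$b\ge k-3s\ge4\kappa+3,\qquad N-|S|=2b-1-s+\kappa.\tag{8}$$

Regard the rows of $U$ as linear forms $u_i$ on $\mathbb R^b$. The first $k$ rows of (7) are $O(\delta)$, so $W/\delta$ has a finite limit $\bar W$ by (G1). Define
$$\ell_i=\lim y_i^TW/\delta=\lim D_iu_i/\delta.$$
Then $\ell_i=0$ for $i\in S$, and $\lim u_i$ is a nonzero multiple of $\ell_i$ for $i\in C$. If $\bar Wx=0$, then $u_i(x)\to0$ for every $i\notin J$, while $u_i=0$ for $i\in J$; so $x=0$. Hence $\bar W$ is injective, and the $\ell_i$, $i\in C$, span all linear forms.

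*Step 2: counting squares.* This step adapts Castelnuovo's classical count of the conditions that points impose on quadrics. Let $\ell_i$, $i\in I$, be linearly independent, with common kernel $H$ of dimension $b'=b-|I|$. We claim that
$$\dim\mathrm{span}\{\ell_n^2|_H:n\le N\}\ge2b'-1-s.\tag{9}$$
We may assume $b'\ge1$. The space $\bar WH$ has codimension $s$ in the orthogonal complement of the limits of the $y_i$, $i\in S\cup I$. By (G1), for any $P$ disjoint from $S\cup I$, the forms $\ell_n|_H$, $n\in P$, have rank at least $\min(|P|-s,b')$.

Take $2b'-1$ indices outside $S\cup I$, which is possible by (8). Let $P$ be the union of the supports of the linear relations among their squares $\ell_n^2|_H$. A generic relation has support $P$. So the image of $H$ in $\mathbb R^P$ is isotropic for a nondegenerate quadratic form, and the rank above is at most $|P|/2<b'$. That rank is therefore at least $|P|-s$. Squares of independent forms are independent, so the relations form a space of dimension at most $s$. This proves (9).

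*Step 3: differentiating the quadratic form.* Let $\partial$ be a derivative in a bounded direction, and put $v_i=\partial y_i$. Differentiating $(G-D)U=R$ gives $U^T(\partial G-\partial D)U=U^T\partial R-R^T\partial U=o(1)$. As an identity of quadratic forms on $\mathbb R^b$, this reads
$$2\sum_iu_i\cdot(v_i^TW)=\sum_{n\notin S}(\partial D_n)u_n^2+o(1).\tag{10}$$
Let $\mathcal L$ be the limit of $\mathrm{span}\{u_n^2:n\notin S\}$. It contains every $\ell_n^2$, and $\dim\mathcal L\le2b-1-s+\kappa$ by (8). For $i\in C$, let $A_i$ be the space of linear forms $f$ with $\ell_if\in\mathcal L$. Call $i$ *good* if $\dim A_i\le2$. We show that the forms $\ell_i$ with $i\in C$ not good have rank at most $3\kappa$.

Choose a maximal sequence $i_1,\dots,i_a$ in $C$ with the following property. On the common kernel $H_{g-1}$ of $\ell_{i_1},\dots,\ell_{i_{g-1}}$, the form $\ell_{i_g}$ is nonzero and $A_{i_g}$ restricts to a space of dimension at least three. Restriction from $H_{g-1}$ to $H_g$ kills $\ell_{i_g}A_{i_g}$. By (9),
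$$\dim\mathcal L\ge3a+2(b-a)-1-s,$$
so $a\le\kappa$.

Now take $a'$ indices $i\in C$ that are not good and whose forms are independent on $H_a$. By maximality, each of their spaces $A_i$ contains some $f_i\ne0$ vanishing on $H_a$. The $a+a'$ elements $\ell_{i_g}^2$ and $\ell_if_i$ of $\mathcal L$ vanish on $H_a$. They are independent, as one sees by taking these $a+a'$ forms $\ell$ as coordinates. By (9) again,
$$\dim\mathcal L\ge a+a'+2(b-a)-1-s.$$
Thus $a'\le\kappa+a$ and $a+a'\le3\kappa$, as required.

The good forms therefore have rank at least $b-3\kappa\ge\kappa+3$. Fix a good index $j$, and a set $I$ of $\kappa+1$ good indices whose forms are independent modulo $A_j$. Since $\ell_j\in A_j$, we have $j\notin I$.

For a good $i$, take a singular value decomposition $e_g^TW=\sigma_gf_g$ of the map $v\mapsto v^TW$ on $T_i$. Here the $e_g\in T_i$ and the forms $f_g$ are orthonormal. Apply (10) with $v_i=e_g$ and all other $v$'s zero. If $\sigma_g\not\to0$, division by $\sigma_g$ shows that $\lim f_g\in A_i$. Hence at most two of the $q+1$ singular values fail to tend to zero, and
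$$E_i^TW=o(1)\qquad\text{for every good }i.\tag{11}$$
Moreover, if $\bar x\in\mathbb R^b$ is annihilated by $A_j$, removing its components along those $f_g$ gives vectors $x\to\bar x$ with
$$v^TWx=o(1)\qquad\text{for bounded }v\in T_j.\tag{12}$$

*Step 4: directions that barely move $D$.* By (9) with $H=\mathbb R^b$, there is a set $P$ of $2b-1-s$ indices whose squares $\ell_n^2$ are independent. Consider directions that fix the coordinates in $\Omega_n$ for $n\notin I$ and that move the first $q+1$ coordinates in $\Omega_i$ so that $v_i=E_i\beta_i$ for $i\in I$. Impose the $\kappa$ linear conditions $\partial D_n=0$ for $n\notin P\cup S$.

The solutions $(\beta_i)_{i\in I}$ form a subspace of $(\mathbb R^{q-1})^I$ of codimension at most $\kappa<|I|$, and the same holds for its limit. The limit therefore projects onto one of the factors, say that of the index $i$. We obtain a uniformly bounded linear family of solutions $\partial=\partial_\beta$, $\beta\in\mathbb R^{q-1}$, with $\beta_i=\beta$.

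For bounded $\beta$, (10) and (11) give
$$\sum_{n\in P}\frac{\delta^2\,\partial D_n}{D_n^2}\Big(\frac{D_nu_n}{\delta}\Big)^2=o(1).$$
The squares converge to independent limits, so all the coefficients tend to zero. Since $\delta\ge1$, it follows that
$$(\partial D_n)\,u_n/D_n=o(1)\qquad(n\notin S).\tag{13}$$

*Step 5: the contradiction.* By the choice of $I$, there is a bounded $x$ satisfying (12) with $u_i(x)\to1$ and $u_n(x)\to0$ for $n\in I\setminus\{i\}$. We treat $x$ as a constant when differentiating. For a unit vector $(\beta,x')\in\mathbb R^{q-1}\times\mathbb R^b$, put $\partial=\partial_\beta$ and
$$h=(\partial U)x+Ux',\qquad w=(\partial W)x+Wx'.$$
From $W=\Lambda YU$ we get
$$\Lambda^{-1}w=Yh+(\partial Y)Ux=Yh+E_i\beta+o(1).\tag{14}$$
By (11), $(\partial Y)^TW=o(1)$. So (7) and its derivative give
$$Y^Tw=Dh+(\partial D)Ux+o(1).\tag{15}$$

The rows of $U$ in $S$ vanish identically. Hence $h_n=0$ and $y_n^Tw=o(1)$ for $n\in S$. The direction $\partial$ leaves $T_j$ fixed, so the columns of $\partial E_j$ are bounded vectors in $T_j$. By (11), (12) and the choice of the points,
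$$E_j^Tw=\partial(E_j^TW)x-(\partial E_j)^TWx+E_j^TWx'=o(1).$$
Let $\mathcal N$ be spanned by the $y_n$, $n\in S$, and the columns of $E_j$. By (G1), (G2) and compactness, these vectors are uniformly independent. Thus the projection of $w$ onto $\mathcal N$ is $o(1)$.

The codimension of $\mathcal N$ is $k-|S|-(q-1)=b+q-2$, whereas $w$ depends linearly on $b+q-1$ variables. We can therefore choose the unit vector $(\beta,x')$ so that $w\in\mathcal N$, and then $w=o(1)$. For $n\notin S$, $|D_n|$ is bounded away from zero, so (13) and (15) give $h=o(1)$. Now (14) gives $\beta=o(1)$. Finally, $Ux'=h-(\partial_\beta U)x=o(1)$ gives $x'=o(1)$. This contradicts $\|(\beta,x')\|=1$. □

**Lemma 6.** *If $y_1,\dots,y_N$ are i.i.d. and satisfy (B1) and (B2) with $p=q$, then $P(\Delta_k(G)<\eta_d)\to0$.*

*Proof.* Replacing each $y_i$ by $\rho_iy_i$, with $\rho_i>0$, multiplies $\Delta_k(G)$ by a factor between $\min\rho_i^2$ and $\max\rho_i^2$. So we may assume that $\|y_i\|=1$.

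For $e=q,\dots,k-1$ in turn, remove from the sphere a countable union of $e$-dimensional semialgebraic sets that carries the largest possible remaining mass. By (B2), this writes the law of $y_i$ as a countable sum of measures of the following kind. Each is the image, under a semialgebraic $C^1$ embedding $\varphi$ of $(0,1)^e$ in the sphere with $e\ge q$, of a measure that vanishes on the zero set of every nonzero polynomial.

It suffices to treat a product $\nu$ of $N$ such measures, with $y_i=\varphi_i$. By Fubini's theorem, $\nu$ also vanishes on the zero sets of nonzero polynomials. Let $T_i$ be spanned by $\varphi_i$ and its first $q$ partial derivatives. Exposing the points one at a time and using (B1), we see that (G1) and (G2) hold on an open set of full $\nu$-measure. So it suffices to work in one closed box inside that set.

Let $B'_d$ be the subset of this box on which $\Delta_k(G)<\eta_d$. Apply Lemma 5 to the maps $\rho_i\varphi_i$, with $\rho_i\in[1,2]$ as the first coordinate and with $4\eta_d$ in place of $\eta_d$. It shows that the Lebesgue measure of $B'_d$ tends to zero. Hence all points of $B'_d$ lie within $o(1)$ of its boundary.

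The sets $B'_d$ belong to one semialgebraic family. Their boundaries thus lie in the zero sets of polynomials $\pi_d$ of bounded degree and unit norm. Along a subsequence of any given subsequence, $\pi_d\to\pi\ne0$. Then $\sup_{B'_d}|\pi|\to0$, and $\limsup\nu(B'_d)\le\nu(\pi=0)=0$. □

*Proof of Theorem 2.2.* Let $G=Y^T\mathrm{diag}(\lambda_1,\dots,\lambda_k)Y$ with the true eigenvalues. For $i\ne j$,
$$E\{(X^TX-G)_{ij}^2\}=\sum_{l>k}\lambda_l^2=o(d^{2\gamma}).$$
By Weyl's inequality, $\Delta_i(X^TX)=\Delta_i(G)+o_p(d^\gamma)$ for every $i$. Since $\Delta_i(G)=0$ for $i>k$, it remains to show that $P(\Delta_k(G)<2d^\gamma)\to0$ when $k\ge1$. Passing to a principal submatrix does not increase $\Delta_k$, so we take $N=2(K-p+1)$.

If $N\ge2k$, take two disjoint $k\times k$ blocks $Y_1,Y_2$ of $Y$. The corresponding off-diagonal block of $G-D$ does not involve $D$. Hence $\Delta_k(G)\ge\lambda_k\sigma_k(Y_1)\sigma_k(Y_2)$, and (B1) finishes this case. This is the argument of Yata and Aoshima.

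Otherwise $N=2(k-q+1)$ with $q=p-(K-k)$ and $2\le q\le p$. Then
$$k\ge38(p-1)-(p-q)\ge38(q-1)\ge19(2q-3)+3.$$
Apply Lemma 6 to $G/\lambda_k$ with $\eta_d=2d^\gamma/\lambda_k$. □

*Proof of Corollary 2.1.* Theorem 2.2 gives the upper bound. For the lower bound, let $N\le2(K-p)+1$, $m=K$ and $\gamma<\alpha'<\alpha<1$. Put $\lambda_l=\lambda'_l=d^\alpha$ for $l<K$, $\lambda_K=d^{\gamma/2}$ and $\lambda'_K=d^{\alpha'}$. By Lemma 1, for fixed $\theta$ and any sequence $V=V_d$, the two populations belong to $\mathcal P(K,p)$. Their IDs are $K-1$ and $K$.

By Theorem 2.1 with $k=K-1$, the two error probabilities of any estimator, averaged over $\theta$ and $V$, have sum at least $1-o(1)$. By the reverse Fatou lemma, there is a fixed $\theta$ for which this sum, averaged over $V$, has upper limit at least one. For each $d$, choose $V_d$ at which the sum is at least its average. The estimator is then inconsistent for one of the two populations. □

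*Proof of Corollary 2.2.* Take $N=2(k-p+1)+3$, and give the mean the prior $N(0,\varsigma^2I)$ with $\varsigma^2=d\sum_l(\lambda_l+\lambda'_l)$. Let the columns of $\Gamma$ be an orthonormal basis of the vectors in $\mathbb R^N$ with sum zero. The data are equivalent to the sample mean together with $X\Gamma$, and the latter does not involve the population mean. Given $V$ and all the scores, the sample mean is within $O_p(d^{-1/2})$ of $N(0,\varsigma^2I)$ in TV. So it suffices to compare the laws of $X\Gamma$, or, by Haar invariance, those of $\Gamma^TX^TX\Gamma$.

Multiplication by $\Gamma^T$ and $\Gamma$ kills the last term of (5). The proof of Theorem 2.1 therefore applies with $e=3$. As in Corollary 2.1, now choosing the mean together with $V_d$, it follows that $2K+1$ observations do not suffice when $p=1$.

For sufficiency we use the centered estimator of Yata and Aoshima. Split $2K+2$ observations into halves, let $\Gamma$ now be $(K+1)\times K$, and count the singular values of $\Gamma^TX_1^TX_2\Gamma$ above $d^\gamma$. This matrix equals
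$$(Y_1\Gamma)^T\mathrm{diag}(\lambda_1,\dots,\lambda_k)(Y_2\Gamma)+o_p(d^\gamma).$$
By the affine form of (B1), both $Y_i\Gamma$ have rank $k$ almost surely. Hence the count converges to $k$ in probability. □
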